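\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{The optimal rate of consensus aggregation\\ and the exact input-output trade-off}
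\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how well estimators can be combined by consensus. The rules of Mojirsheibani (1999), Biau et al.\ (2016) and Fischer and Mougeot (2019) predict by averaging training outputs, with nonnegative weights computed from $p$ initial estimators and possibly from the inputs. In regression, the known guarantee relative to the best initial estimator has a remainder $n^{-2/(p+2)}$ and requires a Lipschitz assumption.

We show that the optimal remainder over all rules of this kind is $n^{-4/(p+3)}$ for $p\geq2$, and $(\log n)/n$ for $p=1$, up to universal constants. It is attained by a new rule, which competes with the best affine combination of the initial estimators, with leading constant one, assuming only that the output is bounded. Regular kernel weights cannot reach this rate.

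We also find the exact trade-off between inputs and predictions. For $p\geq 2$, a rule can have both a remainder of order $\beta^2$ and a risk of order $\alpha^2$ for Lipschitz regression functions of $d$ inputs if, and only if, $n\alpha^d\beta^{(p-1)/2}\min(\alpha,\beta)^2$ is bounded away from zero. In classification, by contrast, the original rule of Mojirsheibani is already rate optimal. The regression upper bounds come from a new inequality on the distances from each point of a finite set to the convex hull of the others.
\end{abstract}

\bigskip

\emph{Keywords: Aggregation, consensus, local averaging, sharp oracle inequality, minimax rate.}\\

\emph{AMS classification: 62G08, 62C20, 62H30, 52A27}

\section{Introduction}

When $p$ estimators, also called machines, are combined by a linear or convex formula fitted on $n$ observations, the cost of the combination is well understood. Matching the best machine costs $(\log p)/n$ in quadratic risk, and matching the best linear combination costs $p/n$ \citep{Nem,Tsy}.

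A second family of methods goes back to \citet{Moj1,Moj2}. Here, the machines only serve to decide which training examples resemble the query point, and the prediction is a vote or an average over the outputs of these examples. Such a rule never extrapolates, and its weights can be computed before any output is seen. \citet{Cobra} carried this consensus idea over to regression. For bounded outputs and machines, and provided that the conditional expectation of the output given the $p$ predictions is Lipschitz, they estimate this conditional expectation at the rate $n^{-2/(p+2)}$. Their rule therefore matches the best machine up to the same remainder. \citet{Has2} obtained this rate for kernel weights, and \citet{Has1} used random projections to handle long lists of machines.

Since every machine takes part in the consensus, a poor one can spoil it. For this reason, \citet{FM} proposed kernel weights that involve the distance between inputs as well as the distance between predictions. They proved that the resulting rule is consistent whatever the machines are, without giving a rate.

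These works leave three questions open. Can a consensus rule match the best machine, at a uniform rate, with no regularity assumption? What is the best rate, and can the inputs remove the effect of bad machines on it? How much accuracy must be given up in exchange for the protection that the inputs provide?

Our purpose is to answer these questions for the class of all rules whose weights are nonnegative, have sum at most one, and do not depend on the outputs. These are local averaging estimates in the sense of \citet{Stone}. The optimal remainder is $n^{-4/(p+3)}$ for $p\geq 2$, with upper and lower constants that depend neither on $p$ nor on the input dimension. To attain it, we ask the selected examples to agree with the query point on average, rather than one by one. The lower bound allows any use of the inputs and holds when one machine is exact. We then describe the whole input-output trade-off, and give the optimal rate in classification.

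Several ingredients have antecedents. Nonnegative weights that reproduce the features of a query point on average are used in maximum entropy interpolation \citep{GGO}, synthetic controls \citep{ADH} and balancing \citep{Zub}. The cost of forbidding negative weights is discussed by \citet{Arb}, through error bounds for a given design. We know of no distribution-free minimax rate or sharp oracle inequality in that literature. Building a predictor from a leave-one-out problem on $n+1$ points is the method of \citet{HLW}. With signed weights, a leave-one-out argument gives the remainder $p/n$ for linear prediction \citep{FW,MVZ}. Our geometric argument borrows the projection onto an enclosing sphere used by \citet{Dud} and \citet{BI} for polytope approximation, and the parametrization of \citet{Min}. The lower bound exploits the saturation of positive operators \citep{Kor}. The exponent $4/(p+3)$ also occurs in a different problem, the estimation of a convex body from its support function \citep{Gun}.

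Section \ref{section:df} introduces the class of rules and the new estimator. Section \ref{section:main} contains the results and the lemmas on which they rest. Section \ref{section:ccl} lists some remaining questions, and all proofs are gathered in Section \ref{section:proof}.

\section{Notation and definition of the estimator}\label{section:df}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ with values in $[0,1]^d\times[0,1]$. We write $\mu$ for the law of $X$, $\eta(x)=\E[Y|X=x]$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The Euclidean norm is $\|\cdot\|$. For symmetric matrices, $S\preceq S'$ means that $S'-S$ is positive semidefinite. A matrix is stochastic if its entries are nonnegative and its rows sum to one.

The machines $r_1,\dots,r_p$ are measurable real functions, and $\br=(r_1,\dots,r_p)$. In classification, $Y\in\{0,1\}$ and the machines are classifiers $\bc=(c_1,\dots,c_p)$. As in \citet{FM}, they are treated as fixed, which covers machines trained on a separate sample.

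\begin{defi}\label{def:rule}
A \emph{consensus rule} is an estimator of the form
$$T(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i(x)\geq0,\qquad\sum_{i=1}^nW_i(x)\leq1,$$
where the weights are measurable functions of $x,X_1,\dots,X_n$ that may depend in any way on the machines. The associated \emph{consensus vote} $\C(x)$ equals $1$ if $\sum_iW_i(x)(2Y_i-1)>0$, and $0$ otherwise.
\end{defi}

For fixed values of their parameters, all the consensus methods cited above are of this form, including those that tolerate a proportion of disagreeing machines. Sums smaller than one are allowed in order to cover the usual convention $0/0=0$.

Our estimator has two parameters $\alpha,\beta\in(0,1]$, attached respectively to the inputs and to the predictions. Let $\mathcal P_\alpha$ be the partition of $[0,1]^d$ into $\lceil1/\alpha\rceil^d$ equal cubes, and set
$$M(\beta)=\begin{cases}4\log_2(4/\beta)&\text{if }p=1,\\ 15\,(200/\beta)^{(p-1)/2}&\text{if }p\geq2.\end{cases}$$

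\begin{defi}\label{def:adm}
Given $N\geq2$ inputs $x_1,\dots,x_N$, not necessarily distinct, let $\Pi$ be the orthogonal projector of $\R^N$ onto the span of $\I=(1,\dots,1)$ and of the vectors $(r_m(x_i))_{i\leq N}$, $1\leq m\leq p$. A triple $(W,D,D')$ of $N\times N$ matrices is \emph{admissible} if the following hold.
\begin{enumerate}
\item $W$ is stochastic with zero diagonal. The matrices $D,D'$ are diagonal and nonnegative, with $\tr D\leq16M(\beta)$ and $\tr D'\leq4\beta^2N$.
\item The matrix $S_W=(I-W)^\top(I-W)$ satisfies
\begin{equation}\label{eq:lmi}
S_W\preceq I+D\qquad\text{and}\qquad S_W\preceq I-\Pi+D+D'.
\end{equation}
\end{enumerate}
\end{defi}

\begin{pro}\label{pro:exist}
An admissible triple always exists.
\end{pro}

By Schur complements, \eqref{eq:lmi} is a pair of linear matrix inequalities. The admissible triples thus form a compact convex set, which has a unique element of smallest Frobenius norm. By uniqueness, permuting the inputs permutes the rows and columns of this element. It is a Borel function of $\Pi$, since the constraints define a compact-valued map with closed graph.

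\begin{defi}
To predict at $x$, form the list made of $x$ and of the $X_i$ lying in the same cell of $\mathcal P_\alpha$. Let $(W,D,D')$ be the admissible triple of smallest norm for this list. The combined estimator $\T_n(x)$ is the average of the corresponding outputs $Y_i$, with weights given by the row of $W$ indexed by $x$. If the cell contains no $X_i$, then $\T_n(x)=0$.
\end{defi}

\begin{rem}
The estimator $\T_n$ is a consensus rule. The diagonal of the first inequality in \eqref{eq:lmi} gives $\sum_{i,j}W_{ij}^2\leq\tr D$, so the weights are spread out. For a machine with values in $[0,1]$, the second one gives
$$\sum_i\Big(r_m(x_i)-\sum_jW_{ij}r_m(x_j)\Big)^2\leq\tr(D+D').$$
This is the agreement on average mentioned in the introduction.
\end{rem}

\section{Main results}\label{section:main}

Let $\F_\alpha$ be the set of functions that coincide, on each cell of $\mathcal P_\alpha$, with some $\lambda_0+\sum_m\lambda_mr_m$. The coefficients may change from one cell to another. Let $\F_\alpha^0$ be the set of functions that are constant on each cell.

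\begin{theo}[Oracle inequality]\label{theo:oracle}
For all $\alpha,\beta\in(0,1]$, all machines and all distributions of $(X,Y)$,
$$\E\|\T_n-\eta\|_\mu^2\leq\min\Big\{\inf_{f\in\F_\alpha}\|f-\eta\|_\mu^2+\beta^2,\ \inf_{f\in\F^0_\alpha}\|f-\eta\|_\mu^2\Big\}+\frac{16\lceil1/\alpha\rceil^dM(\beta)}{n}.$$
\end{theo}

The machines need not be bounded. The proof applies to any fixed finite partition of any input space, with $\lceil1/\alpha\rceil^d$ replaced by the number of cells. Since continuous functions are dense in $L^2(\mu)$, the second term of the minimum shows that $\T_n$ is universally consistent, whatever the machines, when $\alpha\to0$ and $n\alpha^d/M(\beta)\to\infty$.

To discuss optimality, we define the aggregation remainder of a rule $T$ by
$$\A_n(T)=\sup\Big\{\E\|T-\eta\|_\mu^2-\min_{m\leq p}\|r_m-\eta\|^2_\mu\Big\},$$
the supremum being over all distributions and all machines with values in $[0,1]$. Set
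$$\psi_{n,1}=\frac{\log(en)}{n},\qquad\psi_{n,p}=n^{-4/(p+3)}\quad(p\geq2).$$

\begin{theo}[Regression case]\label{theo:reg}
There are universal constants $\kappa,C>0$ such that the following statements hold for all $n,p,d\geq1$.
\begin{enumerate}
\item Take $\alpha=1$, with $\beta=n^{-1/2}$ if $p=1$ and $\beta=\min(1,200\,n^{-2/(p+3)})$ if $p\geq2$. For all machines and all distributions,
$$\E\|\T_n-\eta\|_\mu^2\leq\inf_{\lambda\in\R^{p+1}}\Big\|\lambda_0+\sum_{m=1}^p\lambda_mr_m-\eta\Big\|_\mu^2+C\psi_{n,p}.$$
\item For every consensus rule $T$, there are machines with values in $[0,1]$ and a distribution such that $\eta$ is one of the machines and $\E\|T-\eta\|_\mu^2\geq\kappa\psi_{n,p}$.
\item Let $p\geq2$. For all consensus rules $T^1,\dots,T^J$, there are machines with values in $[0,1]$ and a distribution such that $\eta$ is a convex combination of the machines and
$$\E\min_{j\leq J}\|T^j-\eta\|_\mu^2\geq\frac{\kappa\,\psi_{n,p}}{pJ^2}.$$
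\end{enumerate}
In particular, $\kappa\psi_{n,p}\leq\inf_T\A_n(T)\leq C\psi_{n,p}$, where the infimum is over all consensus rules.
\end{theo}

Thus, for consensus rules, competing with the best machine, with the convex hull or with the linear span has the same cost. This cost tends to zero if and only if $p=o(\log n)$. Each additional machine worsens the rate, however the inputs are used.

In practice, parameters are chosen by cross-validation, so that the weights do depend on the outputs. The third statement covers this situation. Against convex combinations, no data-driven choice among $n^{o(1)}$ rules, for instance over a dyadic grid of bandwidths, can improve the exponent.

The exponent has a simple explanation. Suppose that $\br(X)$ lies on a sphere of $\R^p$. A nonnegative average over a cap of radius $h$ moves the prediction vector inwards by about $h^2$, and the cap holds about $nh^{p-1}$ observations. Balancing $h^4$ against $1/(nh^{p-1})$ gives $\psi_{n,p}$. The substance of the upper bound is that no other distribution is worse, even when all the machines are far from $\eta$.

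The gain over the rate $n^{-2/(p+2)}$ cannot be obtained by a finer analysis of kernel weights. Recall that a kernel $K\geq0$ on $\R^{d+p}$ is regular if, for some $k_0,\rho>0$, we have $K(z)\geq k_0$ for $\|z\|\leq\rho$ and $\int\sup_{\|t-z\|\leq\rho}K(t)\,dz<\infty$.

\begin{pro}\label{pro:kernel}
Let $T$ be the rule of \citet{FM}, with weights proportional to $K\big(\frac{X_i-x}{h_1},\frac{\br(X_i)-\br(x)}{h_2}\big)$ for a regular kernel $K$. There is $\kappa_K>0$, depending on $K$, $d$ and $p$, such that $\A_n(T)\geq\kappa_K\,n^{-2/(p+2)}$ for all $n\geq1$ and all $h_1,h_2>0$.
\end{pro}

We now turn to the role of the inputs, which is to protect the rule when no machine is good. We measure this protection by
$$\B_n(T)=\sup\E\|T-\eta\|_\mu^2,$$
the supremum being over all machines with values in $[0,1]$ and all distributions for which $\eta$ is $1$-Lipschitz.

\begin{theo}[Input-output trade-off]\label{theo:trade}
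Let $p\geq2$ and $\alpha,\beta\in(0,1]$. Consider the condition
\begin{equation}\label{eq:trade}
n\,\alpha^d\,\beta^{(p-1)/2}\min(\alpha,\beta)^2\geq1.
\end{equation}
\begin{enumerate}
\item If \eqref{eq:trade} holds, then $\A_n(\T_n)\leq C\beta^2$ and $\B_n(\T_n)\leq C\alpha^2$, where $C$ depends only on $d$ and $p$.
\item There is a universal constant $\kappa>0$ such that, if some consensus rule satisfies $\A_n(T)\leq\kappa\beta^2$ and $\B_n(T)\leq\kappa\alpha^2$, then \eqref{eq:trade} holds.
\end{enumerate}
\end{theo}

The two ends of this frontier are $\beta^2=n^{-4/(p+3)}$, for $\alpha=1$, and the classical rate $\alpha^2=n^{-2/(d+2)}$, for $\beta=1$. The smallest possible order of $\max(\A_n,\B_n)$ is $n^{-4/(2d+p+3)}$. Hence a method that is to reach both ends at once must look at the outputs when choosing its weights.

In classification, let $\A_n^c(\C)$ be the supremum of $\P(\C(X)\neq Y)-\min_m\P(c_m(X)\neq Y)$ over all distributions and all classifiers $c_1,\dots,c_p$.

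\begin{theo}[Classification case]\label{theo:class}
There is a universal constant $\kappa>0$ such that, for $n\geq p^42^p$, every consensus vote satisfies $\A_n^c(\C)\geq\kappa\sqrt{2^p/n}$. The vote of \citet{Moj1}, with weights proportional to $\I_{\{\bc(X_i)=\bc(x)\}}$, satisfies $\A_n^c(\C)\leq\sqrt{2^p/n}$.
\end{theo}

The upper bound in this theorem is the standard one for histogram rules (see \citealp{DGL}). The lower bound shows that, for such $n$, neither smoothing, nor tolerating disagreements, nor using the inputs improves on it in the worst case.

\bigskip

Theorem \ref{theo:oracle} follows from Proposition \ref{pro:exist} by exchangeability. By duality, Proposition \ref{pro:exist} reduces to the next inequality, which is the core of the paper.

\begin{lem}[Convex hull lemma]\label{lem:hull}
Let $y_1,\dots,y_N$, $N\geq2$, be points of norm at most $R$ in a Euclidean space of any dimension. Let $A$ be an affine subspace of dimension at most $p$, parallel to the linear subspace $V$. Assume that the orthogonal projections of the $y_i$ onto $V$ have norm at most $\rho$. Then, for every $\beta\in(0,1]$,
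$$\sum_{i=1}^N\dist\big(y_i,\conv\{y_j:j\neq i\}\big)^2\leq\sum_{i=1}^N\dist(y_i,A)^2+16M(\beta)R^2+4\beta^2N\rho^2.$$
\end{lem}

To prove it, we split the points into at most $M(\beta)$ blocks and average within each block. The exponent $(p-1)/2$ calls for an averaging operator that is reversible with respect to certain unequal weights. The leading constant one calls for a contraction in the unweighted norm. A plain weighted mean does not have both properties, and the following lemma supplies a substitute.

\begin{lem}\label{lem:aver}
Let $\omega_1,\dots,\omega_q>0$ satisfy $\max_i\omega_i\leq2\min_i\omega_i$. There is a $q\times q$ stochastic matrix $Q$ such that
$$\omega_iQ_{ij}=\omega_jQ_{ji}\ \text{ for all }i,j,\qquad\|f-Qf\|\leq\|f\|\ \text{ for all }f\in\R^q,\qquad\tr Q\leq2.$$
\end{lem}

For $p\geq2$, the lower bounds in Theorems \ref{theo:reg} and \ref{theo:trade} come from a single inequality. For an integer $k\geq1$, shrink each cell of $\mathcal P_{1/k}$ by a factor two about its center, and let $\mu_k$ be the uniform law on the union of these $k^d$ small cubes. Given a consensus rule, put
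$$b(x)=\frac1{\sqrt p}\Big\|\br(x)-\sum_iW_i(x)\br(X_i)\Big\|,\qquad v(x)=\Big(\sum_iW_i(x)^2\Big)^{1/2},$$
and let $1-w(x)$ be the total weight of the $X_i$ lying in the same cell of $\mathcal P_{1/k}$ as $x$.

\begin{lem}\label{lem:low}
Let $p\geq2$ and $\mu=\mu_k$. There are machines with values in $[1/4,3/4]$ such that, for every consensus rule and every $h\in(0,1]$, almost surely,
$$1\leq(400/h)^2\,\|b\|_\mu+\I_{\{k>1\}}\|w\|_\mu+\big(nk^{-d}h^{p-1}\big)^{1/2}\|v\|_\mu.$$
\end{lem}

\section{Perspectives}\label{section:ccl}

The estimator $\T_n$ requires one semidefinite program, with $O(n^2)$ variables, for each query point. We have not studied it numerically, and a cheaper rule with the same guarantee would be valuable. Our bounds hold in expectation. We do not know whether the same rate can be combined with exponential deviation bounds such as those of \citet{FM}.

The machines used in the lower bounds may be very irregular functions of the inputs. Faster rates are to be expected when they are smooth and $d$ is small compared with $p$. The trade-off for $p=1$ and the classification rate for $n<p^42^p$ are not determined here either.

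Finally, Lemma \ref{lem:hull} may be useful elsewhere. Its left-hand side is the total squared error made when each unit of a panel is fitted by a synthetic control built from the other units. The lemma bounds it by the error of the best affine model with $p$ factors, plus a remainder, without assuming that any unit lies in the convex hull of the others.

\section{Proofs}\label{section:proof}

\subsection{Proof of Lemma \ref{lem:aver}}

The case $q=1$ is trivial. By scaling, we may assume that all $\omega_i$ lie in $[1,2]$. The set of stochastic matrices is compact and the three conclusions pass to the limit, so we may also assume that $\omega_1<\dots<\omega_q$. Put $g_i=1/\omega_i$, $\Omega=\mathrm{diag}(\omega_i)$, and
$$\gamma_k=\frac{k(q-k)}{q\,(g_k-g_{k+1})}>0,\qquad1\leq k<q.$$
Let $L$ be the Laplacian of the path $1,\dots,q$ with conductances $\gamma_k$, that is,
$$(Lh)_k=\gamma_k(h_k-h_{k+1})+\gamma_{k-1}(h_k-h_{k-1}),\qquad\gamma_0=\gamma_q=0.$$
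It is symmetric and positive semidefinite, with kernel $\R\I$. We take $Q=(\Omega+L)^{-1}\Omega$.

Clearly $Q\I=\I$ and $\Omega Q$ is symmetric. If $f\geq0$ and $h=Qf$, then $(Lh)_i\leq0$ at an index $i$ where $h$ is smallest, so $\omega_ih_i\geq\omega_if_i\geq0$. Hence $Q$ is stochastic.

Now let $f$ be arbitrary and $h=Qf$, so that $f-h=\Omega^{-1}Lh$. Write $h^2$ for the vector $(h_i^2)_i$. Since $2h_i(h_i-h_j)\geq h_i^2-h_j^2$, we have $2h_i(Lh)_i\geq(Lh^2)_i$. Therefore
$$\|f\|^2-\|f-h\|^2=\|h\|^2+2\sum_ig_ih_i(Lh)_i\geq\|h\|^2+\langle g,Lh^2\rangle=\sum_k\big(1+(Lg)_k\big)h_k^2.$$
This is nonnegative, because the choice of the $\gamma_k$ gives
$$(Lg)_k=\frac{k(q-k)-(k-1)(q-k+1)}q=\frac{q-2k+1}q\geq-1.$$

It remains to bound the trace. The matrix $Q$ is similar to $(I+\Omega^{-1/2}L\Omega^{-1/2})^{-1}$. Since $\Omega\preceq2I$, the Courant--Fischer formula shows that each eigenvalue of $\Omega^{-1/2}L\Omega^{-1/2}$ is at least half the corresponding eigenvalue of $L$. Thus $\tr Q\leq1+2\tr L^+$, where $L^+$ is the pseudo-inverse. Let $\chi_k$ be the vector with coordinates $\I_{\{i\leq k\}}-k/q$. Then $L\chi_k/\gamma_k$ has coordinates $1$ at $k$, $-1$ at $k+1$, and $0$ elsewhere. If $f\perp\I$, we have $\langle\chi_k,f\rangle=f_1+\dots+f_k$, and so $L\sum_{k<q}\gamma_k^{-1}\langle\chi_k,f\rangle\chi_k=f$. As $\chi_k\perp\I$, this proves that $L^+=\sum_{k<q}\gamma_k^{-1}\chi_k\chi_k^\top$. Finally, $\|\chi_k\|^2=k(q-k)/q$, whence
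$$\tr L^+=\sum_{k<q}(g_k-g_{k+1})\leq1/2.$$

\subsection{Proof of the convex hull lemma \ref{lem:hull}}

We may assume that $\rho>0$, the other case following by a limit, and then that $\rho=1$ by scaling. Let $z_i$ be the projection of $y_i$ onto $V$, and let $e_i\perp V$ be the difference between $y_i$ and its projection onto $A$. Then
$$\|z_i\|\leq1,\qquad\|e_i\|=\dist(y_i,A),\qquad y_i-y_j=(z_i-z_j)+(e_i-e_j).$$
Let $\hat y_i$ be the projection of $y_i$ onto $\conv\{y_j:j\neq i\}$ and $\Delta_i=\|y_i-\hat y_i\|\leq2R$. Write $y_i-\hat y_i=\theta_i+\xi_i$, with $\theta_i\in V$ and $\xi_i\perp V$, and put $\omega_i=\|\theta_i\|$. Since $\theta_i$ is $z_i$ minus a convex combination of the $z_j$, we have $\omega_i\leq2$. The characterization of the projection onto a convex set gives
\begin{equation}\label{eq:proj}
\Delta_i^2\leq\langle y_i-\hat y_i,y_i-y_j\rangle=\langle\theta_i,z_i-z_j\rangle+\langle\xi_i,e_i-e_j\rangle,\qquad j\neq i.
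\end{equation}

\paragraph{Step 1: an inequality for one block.}
Let $B\subset\{1,\dots,N\}$, and let $Q$ be a stochastic matrix indexed by $B$ such that $I-Q$ is a contraction and $\tr Q\leq2$. All sums in this step are over $B$. Multiply \eqref{eq:proj} by $2Q_{ij}$ and sum over $i\neq j$:
$$2\sum_i(1-Q_{ii})\Delta_i^2\leq2\sum_{i,j}Q_{ij}\langle\theta_i,z_i-z_j\rangle+2\sum_i\Big\langle\xi_i,e_i-\sum_jQ_{ij}e_j\Big\rangle.$$
The left-hand side is at least $2\sum_i\Delta_i^2-16R^2$. By the contraction property, applied to each coordinate of the $e_i$, the last term is at most $\sum_i\|\xi_i\|^2+\sum_i\|e_i\|^2$. Since $\|\xi_i\|^2=\Delta_i^2-\omega_i^2$, we obtain
\begin{equation}\label{eq:block}
\sum_i\Delta_i^2\leq\sum_i\|e_i\|^2+16R^2+\Gamma_B,\qquad\Gamma_B=2\sum_{i,j}Q_{ij}\langle\theta_i,z_i-z_j\rangle-\sum_i\omega_i^2.
\end{equation}
It is therefore enough to partition $\{1,\dots,N\}$ into at most $M(\beta)$ blocks, each carrying such a matrix $Q$ with $\Gamma_B\leq4\beta^2|B|$.

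\paragraph{Step 2: passing to a sphere.}
If $\omega_i>0$, let $u_i=\theta_i/\omega_i$, and let $s_i>0$ be such that $\|z_i+s_iu_i\|=2$. Then $s_i\geq1$, and $a_i=(z_i+s_iu_i)/2$ lies on the unit sphere of $V$. As the $u_i$ are unit vectors,
$$\langle u_i-u_j,s_iu_i-s_ju_j\rangle=\frac{s_i+s_j}2\|u_i-u_j\|^2\geq\|u_i-u_j\|^2.$$
It follows that
\begin{equation}\label{eq:minty}
\langle u_i-u_j,z_i-z_j\rangle\leq2\langle u_i-u_j,a_i-a_j\rangle-\|u_i-u_j\|^2\leq\|a_i-a_j\|^2.
\end{equation}

For $h\in(0,1]$, the unit sphere of $\R^p$, and hence that of $V$, can be partitioned into at most $2(10/h)^{p-1}$ sets of diameter at most $h$. Indeed, the open balls of radius $h/4$ centered at the points of a maximal $h/2$-separated subset are disjoint, and lie in the shell of radii $1\pm h/4$. Comparing volumes, their number is at most $2p(1+4/h)^{p-1}$, and $p\leq2^{p-1}$.

\paragraph{Step 3: the blocks.}
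Let $\ell\geq0$ be the integer such that $t=2^{-\ell}\in(\beta/2,\beta]$. The indices with $\omega_i\leq t^2$, if any, form one block. For it we take $Q_{ij}=1/|B|$, which is an orthogonal projector of trace one, and we get $\Gamma_B\leq4t^2|B|$.

Every other index has a level $k\in\{0,\dots,2\ell\}$, defined by $2^{-k}<\omega_i\leq2^{1-k}$. Put
$$\delta_k=\max(2^{-k},2^kt^2)=2^{|k-\ell|}\,t\leq1.$$
By Step 2, the indices of level $k$ can be split into at most $2(100/\delta_k)^{(p-1)/2}$ blocks within which $\|a_i-a_j\|^2\leq\delta_k$. On such a block $B$, take the matrix $Q$ given by Lemma \ref{lem:aver} for the weights $(\omega_i)_{i\in B}$. The symmetry of $\omega_iQ_{ij}$ and \eqref{eq:minty} yield
$$2\sum_{i,j}\omega_iQ_{ij}\langle u_i,z_i-z_j\rangle=\sum_{i,j}\omega_iQ_{ij}\langle u_i-u_j,z_i-z_j\rangle\leq\delta_k\sum_i\omega_i.$$
So $\Gamma_B\leq\sum_i\omega_i(\delta_k-\omega_i)$. Each term is negative if $\delta_k=2^{-k}$, and is at most $2t^2$ if $\delta_k=2^kt^2$. Thus $\Gamma_B\leq4\beta^2|B|$ for every block.

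For $p=1$, the number of blocks is at most $1+2(2\ell+1)\leq4\log_2(4/\beta)$. For $p\geq2$, it is at most
$$1+4\,(100/t)^{(p-1)/2}\sum_{j\geq0}2^{-j/2}\leq15\,(200/\beta)^{(p-1)/2}.$$
Summing \eqref{eq:block} over the blocks completes the proof.

\subsection{Proof of Proposition \ref{pro:exist}}

Let $\mathcal U$ be the set of triples satisfying the first condition of Definition \ref{def:adm}. Let $\mathcal G$ be the set of pairs $(G_1,G_2)$ of positive semidefinite $N\times N$ matrices with traces at most one. Both sets are compact and convex. The function
$$\Phi=\tr\big(G_1(S_W-I-D)\big)+\tr\big(G_2(S_W-I+\Pi-D-D')\big)$$
is continuous, convex on $\mathcal U$ and linear on $\mathcal G$. A triple of $\mathcal U$ is admissible if and only if $\Phi\leq0$ on all of $\mathcal G$. By the minimax theorem \citep{Sion}, $\min_{\mathcal U}\max_{\mathcal G}\Phi=\max_{\mathcal G}\min_{\mathcal U}\Phi$. So it suffices to find, for each fixed $(G_1,G_2)$, a triple with $\Phi\leq0$.

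Let $y_i\in\R^{2N}$ be the $i$-th row of the $N\times2N$ matrix $(G_1^{1/2},G_2^{1/2})$. Then
$$\tr\big((G_1+G_2)S_W\big)=\sum_i\Big\|y_i-\sum_jW_{ij}y_j\Big\|^2.$$
We choose $W$, row by row, so that this equals $\sum_i\dist(y_i,\conv\{y_j:j\neq i\})^2$.

By definition of $\Pi$, there are $\zeta_0,\dots,\zeta_p\in\R^N$ such that the $i$-th row of $\Pi G_2^{1/2}$ is $\zeta_0+\sum_mr_m(x_i)\zeta_m$. For $A=\{0\}\times(\zeta_0+\mathrm{span}(\zeta_1,\dots,\zeta_p))$, we therefore have
$$\sum_i\dist(y_i,A)^2\leq\tr G_1+\tr\big(G_2(I-\Pi)\big).$$
The assumptions of Lemma \ref{lem:hull} hold with $R^2=\max_i(G_1+G_2)_{ii}$ and $\rho^2=\max_i(G_2)_{ii}$. Put all the allowed trace of $D$ on an index attaining the first maximum, and all the allowed trace of $D'$ on an index attaining the second. Then $\tr((G_1+G_2)D)=16M(\beta)R^2$ and $\tr(G_2D')=4\beta^2N\rho^2$. Lemma \ref{lem:hull} now gives $\Phi\leq0$.

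\subsection{Proof of Lemma \ref{lem:low}}

Let $\nu$ be the uniform law on the sphere $\{z\in\R^p:\|z\|=\sqrt p/2\}$, conditioned on $[1/4,3/4]^p$. The conditioning event has probability at least $11^{-p}$. Indeed, if $G$ is a standard Gaussian vector, then $\sqrt p\,G/(2\|G\|)$ lies in this cube whenever all coordinates of $G$ lie in $[1,3/2]$, and each does so with probability larger than $1/11$.

Put $s=h/400$. For $z$ on the sphere, the cap $\{z':\|z'-z\|\leq s\sqrt p\}$ has angular radius $\varphi=2\arcsin s\leq\pi s$. Its uniform measure is $\int_0^\varphi\sin^{p-2}\big/\int_0^\pi\sin^{p-2}\leq\varphi^{p-1}$, since the denominator is at least $\pi/(p-1)$. Hence
\begin{equation}\label{eq:cap}
\nu\{z':\|z'-z\|\leq s\sqrt p\}\leq11^p(\pi s)^{p-1}\leq(121\pi s)^{p-1}\leq h^{p-1}.
\end{equation}
Every law on $\R^p$ is a Borel image of the uniform law on a cube. We can thus choose $\br$, with values in the support of $\nu$, so that $\br(X)$ has law $\nu$ conditionally on each cell.

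Fix $X_1,\dots,X_n$. For a point $x$, write $z=\br(x)$, $z_i=\br(X_i)$ and $W_i=W_i(x)$. Let $1-w'(x)$ be the total weight of the indices with $\|z_i-z\|\leq s\sqrt p$. All these vectors have norm $\sqrt p/2$, so
$$\frac p2\,b(x)\geq\Big\langle z,z-\sum_iW_iz_i\Big\rangle=\frac p4\Big(1-\sum_iW_i\Big)+\frac12\sum_iW_i\|z-z_i\|^2\geq\frac{ps^2}2\,w'(x).$$
Let $\N(x)$ be the set of indices such that $\|z_i-z\|\leq s\sqrt p$ and $X_i$ lies in the cell of $x$. Its total weight is at least $1-w'(x)-\I_{\{k>1\}}w(x)$, and at most $|\N(x)|^{1/2}v(x)$. Therefore
$$1\leq s^{-2}b(x)+\I_{\{k>1\}}w(x)+|\N(x)|^{1/2}v(x).$$
By \eqref{eq:cap}, $\int|\N(x)|\mu(dx)\leq nk^{-d}h^{p-1}$. We conclude by integrating against $\mu$ and applying the Cauchy--Schwarz inequality.

\subsection{Proof of the main theorems}

\paragraph{Theorem \ref{theo:oracle}.}
Put $(X_{n+1},Y_{n+1})=(X,Y)$. For $i\leq n+1$, let $\hat Y_i$ be the prediction of our rule at $X_i$, computed from the $n$ other pairs. By exchangeability,
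$$\E(\T_n(X)-Y)^2=\frac1{n+1}\,\E\sum_{i=1}^{n+1}(\hat Y_i-Y_i)^2.$$
A cell containing exactly one of the $n+1$ inputs contributes at most $1\leq16M(\beta)$ to the sum. Consider a cell containing $N\geq2$ of them, with output vector $y\in[0,1]^N$. Since the construction commutes with permutations, all $N$ predictions use the same matrix $W$, and the cell contributes $\|(I-W)y\|^2$. Moreover, $(I-W)\I=(I-\Pi)\I=0$. Apply the first inequality of \eqref{eq:lmi} to $y-a\I$, for $a\in[0,1]$, and the second to $y-\I/2$:
\begin{align*}
\|(I-W)y\|^2&\leq\|y-a\I\|^2+16M(\beta),\\
\|(I-W)y\|^2&\leq\|(I-\Pi)y\|^2+4M(\beta)+\beta^2N.
\end{align*}
For $f\in\F_\alpha$, the quantity $\|(I-\Pi)y\|^2$ is at most the sum of $(f(X_i)-Y_i)^2$ over the cell. For $f\in\F^0_\alpha$, the same is true of $\|y-a\I\|^2$ when $a$ is the mean of $y$. Summing over the cells and taking expectations, we get
$$\E(\T_n(X)-Y)^2\leq\E(f(X)-Y)^2+\beta^2+\frac{16\lceil1/\alpha\rceil^dM(\beta)}{n+1}$$
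for $f\in\F_\alpha$, and the same bound without $\beta^2$ for $f\in\F_\alpha^0$. It remains to subtract $\E(\eta(X)-Y)^2$.

\paragraph{Theorem \ref{theo:reg}, first statement.}
For $p=1$, the remainder in Theorem \ref{theo:oracle} is $(1+64\log_2(4\sqrt n))/n$. For $p\geq2$ and $\beta<1$, it is $(200^2+240)\psi_{n,p}$. For $p\geq2$ and $\beta=1$, the risk is at most $1\leq200^2\psi_{n,p}$.

\paragraph{Theorem \ref{theo:reg}, second statement.}
In all the regression lower bounds, $\eta$ has values in $[1/4,3/4]$ and $Y=\eta(X)+\e$, where $\e$ is independent of $X$ and uniform on $[-1/4,1/4]$. Since the weights do not depend on the outputs,
\begin{equation}\label{eq:bv}
\E\|T-\eta\|_\mu^2=\E\Big\|\eta-\sum_iW_i\,\eta(X_i)\Big\|_\mu^2+\frac1{48}\E\|v\|_\mu^2.
\end{equation}
The average of this risk over $\eta=r_1,\dots,r_p$ is
\begin{equation}\label{eq:avg}
\E\|b\|_\mu^2+\E\|v\|_\mu^2/48.
\end{equation}

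Let $p\geq2$. Lemma \ref{lem:low}, with $k=1$ and $h=n^{-1/(p+3)}$, gives $\|b\|_\mu+\|v\|_\mu\geq400^{-2}\psi_{n,p}^{1/2}$. So, with $\kappa_0=400^{-4}/96$,
\begin{equation}\label{eq:as}
\|b\|_\mu^2+\|v\|_\mu^2/48\geq\kappa_0\psi_{n,p}\qquad\text{almost surely},
\end{equation}
and the claim follows from \eqref{eq:avg}.

Let $p=1$, and take $r_1(X)$ uniform on $[1/4,3/4]$. Fix $x$ with $s=3/4-r_1(x)\in(0,1/4]$. Put $s_i=3/4-r_1(X_i)$ and $\N=\{i:s_i\leq2s\}$. Then
$$b(x)\geq\frac34\Big(1-\sum_iW_i(x)\Big)+\sum_iW_i(x)s_i-s\geq s-2s\sum_{i\in\N}W_i(x)\geq s-2s|\N|^{1/2}v(x).$$
Since $\E|\N|=4ns$, this gives $1\leq s^{-1}(\E b(x)^2)^{1/2}+4(ns\,\E v(x)^2)^{1/2}$. Hence
$$\E b(x)^2+\E v(x)^2\geq\min\Big(\frac{s^2}4,\frac1{64ns}\Big)\geq\frac1{2048\,ns}\qquad\text{if }\ \frac{n^{-1/3}}8\leq s\leq\frac14.$$
Integrating in $s$, we see that \eqref{eq:avg} is at least a universal multiple of $\log(2n^{1/3})/n$.

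\paragraph{Theorem \ref{theo:reg}, third statement.}
We use the following case of the inequality of \citet{CW}. There is a universal constant $C_0$ such that, if $Z$ is uniform on a convex body of any dimension and $P\neq0$ is a polynomial of degree at most two, then $\P(|P(Z)|\leq u\,\E|P(Z)|)\leq C_0\sqrt u$ for all $u>0$.

Keep the machines of Lemma \ref{lem:low} for $k=1$, and take $\eta=\langle\lambda,\br\rangle$ with $\lambda$ uniform on the simplex. Condition on $X_1,\dots,X_n$. Each $P_j=\|T^j-\eta\|_\mu^2$ is then a nonnegative polynomial of degree at most two in $(\lambda_1,\dots,\lambda_{p-1},\e_1,\dots,\e_n)$, and this vector is uniform on a convex body. We have $\E\lambda\lambda^\top=(I+\I\I^\top)/(p(p+1))$. So, by \eqref{eq:as} applied to $T^j$, the conditional mean of $P_j$ is at least
$$\frac{\|b\|_\mu^2}{p+1}+\frac{\|v\|_\mu^2}{48}\geq\frac{\kappa_0\psi_{n,p}}{p+1}.$$
Take $u=(2C_0J)^{-2}$. By a union bound, $\min_jP_j\geq u\kappa_0\psi_{n,p}/(p+1)$ with probability at least $1/2$. The announced bound thus holds on average over $\lambda$, and hence for some $\lambda$.

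\paragraph{Theorem \ref{theo:trade}.}
Under \eqref{eq:trade}, the last term in Theorem \ref{theo:oracle} is at most $C\min(\alpha,\beta)^2$. Each machine belongs to $\F_\alpha$, and a $1$-Lipschitz function is within uniform distance $\sqrt d\,\alpha$ of $\F^0_\alpha$. This proves the first statement.

For the second, take $k=\lceil1/\alpha\rceil\in[1/\alpha,2/\alpha]$, $\mu=\mu_k$ and the machines of Lemma \ref{lem:low}. By \eqref{eq:avg},
$$\A_n(T)\geq\E\|b\|_\mu^2+\E\|v\|_\mu^2/48.$$
Next, for signs $\sigma_j=\pm1$, let $\eta=1/2+\sigma_j/(4k)$ on the $j$-th small cube. These cubes are at mutual distance at least $1/(2k)$, so $\eta$ extends to a $1$-Lipschitz function with values in $[1/4,3/4]$. For $x$ in the $j$-th cube, the bias $\eta(x)-\sum_iW_i(x)\eta(X_i)$ is an affine function of the signs, in which $\sigma_j$ has coefficient $w(x)/(4k)$. Averaging \eqref{eq:bv} over the signs gives
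$$\B_n(T)\geq\E\|w\|_\mu^2/(16k^2)+\E\|v\|_\mu^2/48.$$
If $\A_n(T)\leq\kappa\beta^2$ and $\B_n(T)\leq\kappa\alpha^2$, we deduce that
$$\E\|b\|_\mu\leq\sqrt\kappa\,\beta,\qquad\E\|w\|_\mu\leq8\sqrt\kappa,\qquad\E\|v\|_\mu\leq7\sqrt\kappa\min(\alpha,\beta).$$
Let $\Lambda$ be the left-hand side of \eqref{eq:trade}. Lemma \ref{lem:low}, with $h=\sqrt\beta$, yields $1\leq\sqrt\kappa\,(400^2+8+7\sqrt\Lambda)$. For $\kappa=(400^2+15)^{-2}$, this means that $\Lambda\geq1$.

\paragraph{Theorem \ref{theo:class}.}
For $z\in\{0,1\}^p$, let $\tau_z=\E[(2Y-1)\I_{\{\bc(X)=z\}}]$, and let $\hat\tau_z$ be its empirical version. Given the sample, the error of Mojirsheibani's vote exceeds that of the best function of $\bc(X)$ by at most $\sum_z|\hat\tau_z-\tau_z|$. The mean of this sum is at most $\sum_z(\P(\bc(X)=z)/n)^{1/2}\leq\sqrt{2^p/n}$.

For the lower bound, let $\bc(X)$ be uniform on $\{0,1\}^p$. For $m\leq p$, $a\in\{0,1\}$ and $\delta\in(0,1/2]$, define a distribution as follows. If $c_m(X)\neq a$, then $Y=c_m(X)$. If $c_m(X)=a$, then $Y=a$ with probability $(1+\delta)/2$. The Bayes classifier is $c_m$, so
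\begin{equation}\label{eq:cl}
\P_{m,a,\delta}\big(c_m(X)=a,\ \C(X)\neq a\big)\leq\A_n^c(\C)/\delta.
\end{equation}

Condition on $X,X_1,\dots,X_n$, whose law does not depend on $(m,a,\delta)$, and take $a=c_m(X)$. If the weights $W_i=W_i(X)$ are not all zero, rescale them to sum to one, which does not change the vote. Put
$$w_m=\sum_{i:\,c_m(X_i)\neq a}W_i,\qquad\sigma^2=(1-\delta^2)\sum_{i:\,c_m(X_i)=a}W_i^2.$$
The weight of the labels equal to $a$, minus the weight of the others, has mean at most $\delta-w_m$ and variance $\sigma^2$. Its centered version $U$ satisfies $\E U^4\leq3\sigma^4$, because each nondegenerate summand has kurtosis at most $7/3$. H\"older's inequality gives $\E\max(-U,0)=\E|U|/2\geq\sigma/4$, and the Cauchy--Schwarz inequality then gives $\P(U\leq-\sigma/8)\geq1/64$. So $\C(X)\neq a$ with conditional probability at least $1/64$ as soon as $\delta<w_m+\sigma/8$.

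Let $\N=\{i:\bc(X_i)=\bc(X)\}$, $\delta_1=\sqrt{2^p/n}/32$ and $\delta_2=1/(2p)$. By Markov's inequality, the event $\{\bc(X)\neq0,\ |\N|\leq2n/2^p\}$ has probability at least $1/4$. On this event, one of three cases occurs.
\begin{itemize}
\item All weights vanish. Then $\C(X)=0\neq c_m(X)$ for some $m$, and we take $\delta=\delta_2$.
\item The weight of $\N$ is less than $1/2$. Then $w_m>\delta_2$ for some $m$, and we take $\delta=\delta_2$.
\item The weight of $\N$ is at least $1/2$. We take $m=1$ and $\delta=\delta_1$. Then $\sigma^2\geq3/(16|\N|)$, so that $\sigma/8>\delta_1$.
\end{itemize}
Summing \eqref{eq:cl} over the triples $(m,a,\delta_2)$ and $(1,a,\delta_1)$, we obtain
$$\frac1{256}\leq\A_n^c(\C)\Big(\frac{2p}{\delta_2}+\frac2{\delta_1}\Big)=\A_n^c(\C)\Big(4p^2+64\sqrt{n/2^p}\Big)\leq68\sqrt{n/2^p}\;\A_n^c(\C).$$

\subsection{Proof of Proposition \ref{pro:kernel}}

Let $H$ be the integral $\int\sup_{\|t-z\|\leq\rho}K(t)\,dz$ divided by the volume of a ball of radius $\rho$. Then $\sum_jK(t_j)\leq H$ for all points $t_j$ at mutual distance at least $2\rho$. In particular, $K\leq H$. Put $\tau=n^{-1/(p+2)}$, take $\eta=r_1$, and use \eqref{eq:bv}.

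Suppose first that $4\rho h_2\geq\tau$. Let $X$ be uniform on two points at distance at most $\rho h_1/2$, where $r_1$ takes the values $1/2$ and $1/2+\tau/8$. Let the other machines be constant. All kernel values then lie in $[k_0,H]$, so each weight is at least $k_0/(Hn)$. At either point, the expected absolute bias is at least $\tau k_0/(16H)$, which proves the claim.

Suppose now that $4\rho h_2<\tau$, and put $q=\lfloor1/\tau\rfloor$. Let $X$ be uniform on $q^p$ points, which $\br$ maps bijectively onto a grid of mesh $\tau/2>2\rho h_2$ in $[1/4,3/4]^p$. The number $\lambda=n/q^p$ satisfies $1\leq\lambda\leq2^p\tau^{-2}$. At any of these points $x$, the sum of the $n$ kernel values has mean at most $H\lambda$, so it is at most $4H\lambda$ with probability at least $3/4$. The number of $X_i$ equal to $x$ is binomial with mean $\lambda$, so it is at least $\lfloor\lambda\rfloor\geq\lambda/2$ with probability at least $1/2$. When both events occur, $v(x)^2\geq k_0^2/(32H^2\lambda)$. Hence $\E\|v\|^2_\mu\geq k_0^2\tau^2/(2^{p+7}H^2)$, and the claim follows again.

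\begin{thebibliography}{99}

\bibitem[Abadie et al.(2010)]{ADH}
A.~Abadie, A.~Diamond and J.~Hainmueller. Synthetic control methods for comparative case studies: estimating the effect of California's tobacco control program. \emph{J. Amer. Statist. Assoc.}, 105:493--505, 2010.

\bibitem[Arbour et al.(2025)]{Arb}
D.~Arbour, H.~Parikh, B.~Niknam, E.~Stuart, K.~Rudolph and A.~Feller. Regularizing extrapolation in causal inference. arXiv:2509.17180, 2025.

\bibitem[Biau et al.(2016)]{Cobra}
G.~Biau, A.~Fischer, B.~Guedj and J.~D. Malley. COBRA: a combined regression strategy. \emph{J. Multivariate Anal.}, 146:18--28, 2016.

\bibitem[Bronshtein and Ivanov(1975)]{BI}
E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.}, 16:852--853, 1975.

\bibitem[Carbery and Wright(2001)]{CW}
A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.

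\bibitem[Devroye et al.(1996)]{DGL}
L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Dudley(1974)]{Dud}
R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10:227--236, 1974.

\bibitem[Fischer and Mougeot(2019)]{FM}
A.~Fischer and M.~Mougeot. Aggregation using input-output trade-off. \emph{J. Statist. Plann. Inference}, 200:1--19, 2019. arXiv:1803.03166.

\bibitem[Forster and Warmuth(2002)]{FW}
J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64:76--102, 2002.

\bibitem[Guntuboyina(2012)]{Gun}
A.~Guntuboyina. Optimal rates of convergence for convex set estimation from support functions. \emph{Ann. Statist.}, 40:385--411, 2012.

\bibitem[Gupta et al.(2006)]{GGO}
M.~R. Gupta, R.~M. Gray and R.~A. Olshen. Nonparametric supervised learning by linear interpolation with maximum entropy. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 28:766--781, 2006.

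\bibitem[Has(2022)]{Has1}
S.~Has. Consensual aggregation on random projected high-dimensional features for regression. arXiv:2204.02606, 2022.

\bibitem[Has(2023)]{Has2}
S.~Has. Gradient COBRA: a kernel-based consensual aggregation for regression. arXiv:2310.01173, 2023.

\bibitem[Haussler et al.(1994)]{HLW}
D.~Haussler, N.~Littlestone and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.}, 115:248--292, 1994.

\bibitem[Korovkin(1960)]{Kor}
P.~P. Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.

\bibitem[Minty(1962)]{Min}
G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem[Mojirsheibani(1999)]{Moj1}
M.~Mojirsheibani. Combining classifiers via discretization. \emph{J. Amer. Statist. Assoc.}, 94:600--609, 1999.

\bibitem[Mojirsheibani(2000)]{Moj2}
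M.~Mojirsheibani. A kernel-based combined classification rule. \emph{Statist. Probab. Lett.}, 48:411--419, 2000.

\bibitem[Mourtada et al.(2021)]{MVZ}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

\bibitem[Nemirovski(2000)]{Nem}
A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer, 2000.

\bibitem[Sion(1958)]{Sion}
M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem[Stone(1977)]{Stone}
C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620, 1977.

\bibitem[Tsybakov(2003)]{Tsy}
A.~B. Tsybakov. Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, pages 303--313. Springer, 2003.

\bibitem[Zubizarreta(2015)]{Zub}
J.~R. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.}, 110:910--922, 2015.

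\end{thebibliography}

\end{document}
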